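# Recursive pivoting and the width dependence of learning coefficients of three-layer machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** The learning coefficient λ of reduced rank regression is known exactly, whereas the general results for nonlinear three-layer machines have been upper bounds. We show that, when the true function is zero, the formula for reduced rank regression extends to a lower bound for every bounded hidden unit with a linear output layer. It follows that 3Λ/4 ≤ λ ≤ Λ for all numbers of hidden units and outputs, where Λ is given by a variational problem for a single unit. The constant 3/4 is attained by reduced rank regression. In the same setting, λ is concave in the number of hidden units and in the number of outputs.

For analytic units we extend the bounds, with an additive error, to all realizable true functions, and we prove concavity of the local coefficient for almost every true parameter. We then solve the single-unit problem for every real analytic activation function, with compactly supported inputs and prior. For logistic, softplus, GELU and SiLU networks with biases, this gives the exact leading term of λ as the width grows.

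## 1 Introduction

A three-layer machine computes

$$f_w(x)=\sum_{h=1}^H b_h\,\varphi(x;a_h),\qquad x\in\mathbb R^M,\quad b_h\in\mathbb R^N,$$

with parameter $w=(a_h,b_h)_{h\le H}$. Suppose that inputs have density $q$ and that outputs are $f_0(x)$ plus standard normal noise, where $f_0$ is realizable by the machine. The Kullback distance is

$$K(w)=\tfrac12\|f_w-f_0\|^2,$$

with the norm of $L^2(q)^N$. Let $\psi$ be the prior density. For an analytic machine, let $-\lambda$ be the largest pole of the zeta function $\int K^z\psi\,dw$, and let $m$ be its order. By Watanabe's theory [15], the Bayes generalization error and the average stochastic complexity for $n$ samples satisfy

$$G(n)=\frac\lambda n+o\Big(\frac1n\Big),\qquad F(n)=\lambda\log n-(m-1)\log\log n+O(1).$$

The number $\lambda$ is called the learning coefficient.

Aoyagi and Watanabe [1] computed it for the linear unit $\varphi=a\cdot x$, that is, for reduced rank regression. For $f_0=0$ their result is

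$$2\lambda_{\rm RRR}(M,N,H)=\min_{0\le s\le\min(M,H)}\{Ns+(H-s)(M-s)\},\tag{1}$$

where $s$ is an integer. They observed that (1) is symmetric in $M,N,H$ and is not linear in $H$, and they asked for a theory covering other machines.

Linear networks are now well understood at every depth [4, 11, 12], and new proofs of (1) are available [12, 13]. For nonlinear three-layer networks, exact values have been published in special cases, such as tanh networks with one input or with few hidden units [2, 3]. The general results are upper bounds [10, 14], and Watanabe recently noted that the dependence of $\lambda$ on the size of the machine is unknown [16]. An upper bound needs only one large set of parameters near the true function. A lower bound must control all such sets, in a space whose dimension grows with $H$.

In this paper we prove such a lower bound for arbitrary bounded units. It has the shape of (1), with $M-s$ replaced by a quantity attached to one unit. At $f_0=0$ it determines $\lambda$ within the factor $4/3$ at every size, and for analytic units it is asymptotically exact as $H\to\infty$. We also show that the symmetry observed in [1] comes from a duality, which forces $\lambda$ at $f_0=0$ to be concave in $H$ for every unit.

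Several ingredients are borrowed.

- The upper bound, which confines all units to one small set, follows the idea of [14].
- Integrating out Gaussian output weights and counting scale by scale appear for linear networks in [12, 13].
- Our recursion is Gram–Schmidt orthogonalization with pivoting [6].
- Many-point thresholds are compared with one-point invariants in Kähler geometry [7].
- Lemma 7 is an elementary relative of the nonconcentration inequalities in [8].

## 2 Resolution of singularities

We use the following form of Hironaka's theorem. It is needed only for the statements about analytic units.

**Theorem (Hironaka [9]; see [5, 15]).** *Let $K\ge0$ be real analytic and not identically zero near a zero $p$. There are a neighborhood $V$ of $p$, an analytic manifold $U$ and a proper analytic map $g:U\to V$ which is an isomorphism over $V\setminus K^{-1}(0)$. Each point of $U$ is the center of coordinates $u$ in which $K\circ g$ and the Jacobian of $g$ equal $\prod u_i^{2k_i}$ and $\prod u_i^{l_i}$, up to nonvanishing analytic factors.*

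The local learning coefficient is

$$\lambda_p(K)=\min\frac{l_i+1}{2k_i},\tag{2}$$

where the minimum is over the charts centered at points of $g^{-1}(p)$ and the indices with $k_i>0$.

If a bounded density $\psi$ has sufficiently small support around $p$ and is bounded below near $p$, then

$$\int e^{-K/\varepsilon^2}\psi\,dw=\varepsilon^{2\lambda_p(K)+o(1)}\qquad(\varepsilon\to0).$$

Also, $K^{-\eta}$ is integrable near $p$ for small $\eta>0$. See [15] for both facts.

**Lemma 1.** *Let $K(w,y)\ge0$ be analytic and not identically zero on a product of open boxes. For almost every $y_0$, and every zero $w$ of $K(\cdot,y_0)$,*

$$\lambda_w(K(\cdot,y_0))=\lambda_{(w,y_0)}(K).$$

*Proof.* This is the usual generic restriction argument. Cover the zero set by countably many resolutions $g$, and cover these by countably many charts. Put $\pi=y\circ g$. By Sard's theorem, almost every $y_0$ is a regular value of the restriction of $\pi$ to every coordinate subspace of every chart.

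Let $P\in\pi^{-1}(y_0)$, and let $u_S$ be the coordinates of a chart that vanish at $P$. By regularity, $(u_S,\pi)$ extends to a coordinate system $(u_S,\pi,z)$ near $P$. In this system the Jacobian of $g$ is $\pm\det\partial w/\partial(u_S,z)$. Up to sign, this is also the Jacobian of $g$ restricted to the manifold $\pi^{-1}(y_0)$.

The restriction is therefore a resolution of $K(\cdot,y_0)$ with the same exponents at the same points. Now apply (2). Q.E.D.

**Lemma 2.** *Let $\Phi(x,w)$ be analytic on $\mathbb R^p\times\mathbb R^{p'}$, and let $q$ be a compactly supported density. For every compact set $W$ and multi-index $\beta$ there is $C$ such that*

$$|\partial_x^\beta\Phi(0,w)|\le C\|\Phi(\cdot,w)\|_{L^2(q)}\qquad(w\in W).$$

*Proof.* An analytic function of $x$ that vanishes in $L^2(q)$ vanishes identically. So we may assume that the analytic function $K(w)=\|\Phi(\cdot,w)\|^2$ is not identically zero, and resolve it near each of its zeros.

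In a chart, $\|\Phi(\cdot,g(u))\|$ is comparable to $\prod|u_i|^{k_i}$. For $j<k_i$, the derivative $\partial_{u_i}^j\Phi(x,g(u))$ at $u_i=0$ thus vanishes in $L^2(q)$, and hence for all $x$. It follows that $\partial_x^\beta\Phi(0,g(u))$ is divisible by $\prod u_i^{k_i}$. This proves the inequality locally. Properness of $g$ and compactness of $W$ finish the proof. Q.E.D.

## 3 Application to three-layer machines

Let $\mathcal H=L^2(q)$. A *unit* is a bounded measurable map $a\mapsto\varphi(a)\in\mathcal H$ on a probability space $(\Omega,\mu)$.

We call it *analytic* if $\Omega$ is a compact box in $\mathbb R^d$, $\mu$ is uniform, $q$ has compact support, and $\varphi(x;a)$ is analytic near $\operatorname{supp}q\times\Omega$ and not identically zero as a map into $\mathcal H$.

The parameter set is $\Omega^H\times[-R,R]^{NH}$. We assume that the prior density with respect to $d\mu^H\,db$ lies between two positive constants on this set. Below, $C$ and $C_1,C_2$ denote positive constants independent of $\varepsilon$.

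Let $V(\varepsilon)$ be the prior probability of $\|f_w-f_0\|\le\varepsilon$, and define

$$2\lambda(H,N;f_0)=\liminf_{\varepsilon\to0}\frac{\log V(\varepsilon)}{\log\varepsilon}.\tag{3}$$

For analytic units this is the coefficient of Section 1 [15]. We write $\lambda(H,N)=\lambda(H,N;0)$, with $\lambda(0,N)=0$.

In (3) we may replace $V(\varepsilon)$ by $\int e^{-K/\varepsilon^2}\psi$. Indeed, this integral lies between $e^{-1/2}V(\varepsilon)$ and $V(\varepsilon^{1-\eta})+\exp(-\varepsilon^{-2\eta}/2)$ for every $\eta\in(0,1)$.

**Lemma 3.** *Let $a_1,\dots,a_H$ be independent with law $\mu$, let $\Gamma$ be the Gram matrix of $\varphi(a_1),\dots,\varphi(a_H)$, and put*

$$Z_{H,N}(\varepsilon)=\mathbb E\det(I+\Gamma/\varepsilon^2)^{-N/2}.$$

*Then $2\lambda(H,N)=\liminf_{\varepsilon\to0}\log Z_{H,N}(\varepsilon)/\log\varepsilon$. Moreover, $\lambda(H,N;f_0)\ge\lambda(H,N)$ for every $f_0$.*

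*Proof.* Fix the $a_h$ and integrate $e^{-K/\varepsilon^2}$ against the standard normal law of $b$. Completing the square shows that the result is at most $\det(I+\Gamma/\varepsilon^2)^{-N/2}$, with equality when $f_0=0$. The integral over the cube is at most a constant times this normal integral.

Conversely, let $f_0=0$. The law proportional to $e^{-K/\varepsilon^2-|b|^2/2}db$ is centered normal with covariance at most $I$. It gives the ball $|b|\le R$ at least the probability that the standard normal law does. So the two integrals are comparable, uniformly in the $a_h$ and $\varepsilon$. Q.E.D.

We now define the single-unit problem. For a positive semidefinite operator $T$ of finite rank on $\mathcal H$, put

$$E(T,\varepsilon)=\{v:\langle v,(T+\varepsilon^2I)^{-1}v\rangle\le1\},\qquad D(T,\varepsilon)=\det(I+T/\varepsilon^2)^{1/2}.$$

Thus $E$ is an ellipsoid containing the ball of radius $\varepsilon$, and $D$ is its volume relative to that ball. For $\kappa>0$ let

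$$Q_\kappa(\varepsilon)=\sup_T\frac{\mu\{a:\varphi(a)\in E(T,\varepsilon)\}}{D(T,\varepsilon)^\kappa},\qquad\gamma(\kappa)=\liminf_{\varepsilon\to0}\frac{\log Q_\kappa(\varepsilon)}{\log\varepsilon}\in[0,\infty].$$

The function $\gamma$ measures how hard it is to confine one unit to a small ellipsoid. It involves neither $H$ nor $N$. For $0<\rho\le1$ we have $Q_{\rho\kappa}\le Q_\kappa^\rho$, so

$$\gamma(\rho\kappa)\ge\rho\,\gamma(\kappa).\tag{4}$$

Finally, put $\Lambda(0,N)=0$ and

$$\Lambda(H,N)=\tfrac12\min\{NH,\;H\gamma(N/H)\}.$$

**Main Theorem.** *Let $\varphi$ be any unit, let the true function be zero, and let $H,N\ge1$. Write $\lambda=\lambda(H,N)$ and $\Lambda=\Lambda(H,N)$.*

*(a) For every $\kappa>0$, with the convention $0\cdot\infty=0$,*

$$2\lambda\ge\min_{s=0,\dots,H}\{Ns+(H-s)(\gamma(\kappa)-\kappa s)\}.$$

*(b) We have*

$$\frac34\Lambda\le\Lambda\Big(1-\frac{\Lambda}{2NH}\Big)\le\lambda\le\Lambda.$$

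*(c) If $\gamma(1)\ge M'$ for a positive integer $M'$, then $\lambda\ge\lambda_{\rm RRR}(M',N,H)$. The linear unit with $M$ inputs has $\gamma(1)=M$, and it satisfies $\lambda=\frac34\Lambda$ when $M=N=H$ is even.*

*(d) The coefficient $\lambda(H,N)$ is nondecreasing and concave in $H$ for fixed $N$, and in $N$ for fixed $H$.*

The proof uses two more lemmas.

**Lemma 4.** *(i) If $v_1,\dots,v_p\in E(T,\varepsilon)$ have Gram matrix $\Gamma$, then*

$$\varepsilon^{-2p}\det\Gamma\le\det(I+\Gamma/\varepsilon^2)\le2^pD(T,\varepsilon)^2.$$

*(ii) Let $T=\sum_{i\le p}v_i\otimes v_i$ for arbitrary vectors $v_i$. Then $E(T,\varepsilon)$ contains $\sum y_iv_i+\varepsilon z$ whenever $\sum y_i^2+\|z\|^2\le1$, and*

$$D(T,\varepsilon)^2\le\prod_i(1+\|v_i\|^2/\varepsilon^2).$$

*Proof.* (i) The first inequality is clear. Let $S=\sum v_i\otimes v_i$, and let $\Gamma'$ be the Gram matrix of the vectors $(T+\varepsilon^2I)^{-1/2}v_i$, which have norm at most one. Then

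$$\det(I+\Gamma/\varepsilon^2)=\det(I+S/\varepsilon^2)\le\det\big(I+(T+S)/\varepsilon^2\big)=D(T,\varepsilon)^2\det(I+\Gamma').$$

Hadamard's inequality gives $\det(I+\Gamma')\le2^p$.

(ii) The map $A(y,z)=\sum y_iv_i+\varepsilon z$ satisfies $AA^*=T+\varepsilon^2I$, and $A^*(AA^*)^{-1}A$ is an orthogonal projection. This gives the inclusion. The bound on $D$ is again Hadamard's inequality. Q.E.D.

**Lemma 5.** *Let the $a_h$ have a common law, and let the coordinates of the $b_h$ have a common law with nonnegative characteristic function. Let $X,X'$ be identically distributed in $\mathcal H^N$. Assume that all these variables are independent, and put*

$$Y_k=\mathbb E\exp\Big(-\frac1{2\varepsilon^2}\Big\|X-X'+\sum_{h\le k}b_h\varphi(a_h)\Big\|^2\Big).$$

*Then $Y_k\le Y_{k-1}$ and $Y_k^2\le Y_{k-1}Y_{k+1}$ for $k\ge1$.*

*Proof.* By projection and dominated convergence, we may assume that $\mathcal H$ has finite dimension. For a standard normal $\xi\in\mathcal H^N$ we have $e^{-\|f\|^2/2\varepsilon^2}=\mathbb E_\xi e^{i\langle\xi,f\rangle/\varepsilon}$. Hence

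$$Y_k=\mathbb E_\xi\Big[\big|\mathbb E_Xe^{i\langle\xi,X\rangle/\varepsilon}\big|^2\chi(\xi)^k\Big],\qquad\chi(\xi)=\mathbb E_{a,b}\,e^{i\langle\xi,b\varphi(a)\rangle/\varepsilon}.$$

Integrating over $b$ first shows that $0\le\chi\le1$. Thus $Y_k$ is the moment sequence of a positive measure on $[0,1]$. It is nonincreasing, and it is log-convex by the Cauchy–Schwarz inequality. Q.E.D.

**Proof of Main Theorem.** Rescaling $\varphi$ changes neither $\lambda$ nor $\gamma$, so we assume $\|\varphi\|\le1$. Write $\varphi_j=\varphi(a_j)$.

*(a)* Take $0\le g<\gamma(\kappa)$, or $g=0$ if $\gamma(\kappa)=0$. Since $Q_\kappa\le1$, there is $C$ such that

$$\mu\{\varphi\in E(T,\varepsilon')\}\le C\,\varepsilon'^{\,g}D(T,\varepsilon')^\kappa\quad\text{for all }T\text{ and all }\varepsilon'>0.\tag{5}$$

As $Z_{H,N}$ is monotone in $\varepsilon$, it suffices to estimate it at $\varepsilon=2^{-L}$ for positive integers $L$.

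*Step 1: pivoting.* Let $\delta_j$ be the distance of $\varphi_j$ from the span of $\varphi_1,\dots,\varphi_{j-1}$. Let $e_j$ be the corresponding Gram–Schmidt unit vector, with $e_j=0$ if $\delta_j=0$.

Call the tuple *pivoted* if, for each $j$, no later vector is farther from that span than $\varphi_j$ is. Every tuple has a pivoted rearrangement. Hence $Z_{H,N}$ is at most $H!$ times the expectation restricted to pivoted tuples. For these tuples,

$$1\ge\delta_1\ge\dots\ge\delta_H,\qquad|\langle\varphi_j,e_i\rangle|\le\delta_i\quad(i<j).$$

Define the levels $\ell_j=\min\{L,\lfloor\log_2(1/\delta_j)\rfloor\}$, with $\ell_j=L$ if $\delta_j=0$. Then $0\le\ell_1\le\dots\le\ell_H\le L$, and there are at most $(L+1)^H$ such sequences. Fix one.

*Step 2: the determinant.* The determinant of $I+\Gamma/\varepsilon^2$ is the sum of the principal minors of $\Gamma/\varepsilon^2$, all of which are nonnegative. Keep the leading minor indexed by $\{j:\ell_j<L\}$. It is the product of $\delta_j^2/\varepsilon^2$ over these $j$, and for them $\delta_j>2^{-\ell_j-1}$. Therefore

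$$\det(I+\Gamma/\varepsilon^2)^{-N/2}\le C\,2^{-N\sum_j(L-\ell_j)}.\tag{6}$$

*Step 3: the probability.* Put

$$T_j=H\sum_{i<j}4^{-\ell_i}\,e_i\otimes e_i,\qquad\varepsilon_j=\sqrt H\,2^{-\ell_j}.$$

For a pivoted tuple with the given levels, $\varphi_j$ has coefficient at most $2^{-\ell_i}$ in absolute value along $e_i$ for $i<j$. Its remaining part has norm at most $2^{-\ell_j}$. By Lemma 4(ii),

$$\varphi_j\in E(T_j,\varepsilon_j),\qquad D(T_j,\varepsilon_j)\le C\,2^{\sum_{i<j}(\ell_j-\ell_i)}.$$

With the levels fixed, $T_j$ depends only on $a_1,\dots,a_{j-1}$, and the bound on $D$ holds for all values of these variables. We may therefore integrate over $a_H,a_{H-1},\dots,a_1$ in turn, applying (5) each time. The probability of being pivoted with the given levels is at most

$$C\,2^{-g\sum_j\ell_j+\kappa\sum_{i<j}(\ell_j-\ell_i)}.\tag{7}$$

*Step 4: summing over scales.* For $t=1,\dots,L$ let $s_t=\#\{j:\ell_j<t\}$. Then

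$$\sum_j(L-\ell_j)=\sum_ts_t,\qquad\sum_j\ell_j=\sum_t(H-s_t),\qquad\sum_{i<j}(\ell_j-\ell_i)=\sum_ts_t(H-s_t).$$

So the product of (6) and (7) is $C\,2^{-\sum_tB(s_t)}$, where

$$B(s)=Ns+(H-s)(g-\kappa s).$$

It follows that $Z_{H,N}(2^{-L})\le C(L+1)^H2^{-L\min_sB(s)}$. Apply Lemma 3 and let $g$ tend to $\gamma(\kappa)$.

*(b)* Hadamard's inequality gives $Z_{H,N}\ge(1+\varepsilon^{-2})^{-NH/2}$, so $2\lambda\le NH$.

Next, restrict the expectation to the event that all $\varphi_j$ lie in one ellipsoid $E(T,\varepsilon)$. By Lemma 4(i), after taking the supremum over $T$,

$$Z_{H,N}(\varepsilon)\ge2^{-NH/2}\,Q_{N/H}(\varepsilon)^H.$$

Hence $2\lambda\le H\gamma(N/H)$, and $\lambda\le\Lambda$.

For the lower bound, take $\kappa=N/H$ in (a) and use $\gamma(N/H)\ge2\Lambda/H$. This gives

$$2\lambda\ge\min_{s\in\mathbb R}\Big\{2\Lambda-\frac{2\Lambda s}H+\frac{Ns^2}H\Big\}=2\Lambda-\frac{\Lambda^2}{NH}.$$

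The factor $3/4$ follows from $\Lambda\le NH/2$.

*(c)* Suppose first that $H\le M'+N$, and take $\kappa=1$. The quadratic $Ns+(H-s)(M'-s)$ is increasing for $s\ge M'$. Its minimum over $s=0,\dots,H$ is therefore the value in (1).

If $H>M'+N$, take $\kappa=N/(H-M')<1$. By (4), the expression in (a) is at least

$$Ns+\kappa(H-s)(M'-s)=NM'+\kappa(M'-s)^2\ge NM'.$$

The choice $s=M'$ in (1) shows that $NM'\ge2\lambda_{\rm RRR}$.

For the linear unit, Theorem 2 below, whose proof does not use (c), gives $\gamma(\kappa)=M\min(1,\kappa)$. When $M=N=H$ is even, we get $2\Lambda=H^2$, while (1) gives $2\lambda=3H^2/4$.

*(d)* With $X=X'=0$ and normal $b_h$, the quantity $Y_H$ of Lemma 5 is $Z_{H,N}$. So $Z_{H,N}$ is nonincreasing and log-convex in $H$. It is also the $N$-th moment of a variable with values in $[0,1]$, so the same holds in $N$. Take logarithms, divide by $\log\varepsilon<0$, and use the superadditivity of $\liminf$. Q.E.D.

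We turn to nonzero true functions. Let $f_0=f_{w_0}$, where $w_0$ is a parameter of the machine with $r\ge1$ units. Let $d_r$ be the dimension of the class of functions with $r$ units, that is, the maximal rank of the derivative of $w_0\mapsto f_{w_0}$.

For an interior point $a_*$ of $\Omega$, let $\lambda_*(k)$ be the local learning coefficient of the machine with $r+k$ units at

$$\big(w_0,(a_*,0),\dots,(a_*,0)\big).$$

**Theorem 1.** *Let the unit be analytic, and let $H\ge r$.*

*(a) For every $w_0$,*

$$\lambda(H,N)\le\lambda(H,N;f_0)\le\lambda(H-r,N)+\frac{r(d+N)}2.$$

*If the $\varphi(a)$ span an infinite-dimensional space, then $\lambda(H,N;f_0)/\Lambda(H,N)\to1$ as $H\to\infty$ with $N$ and $f_0$ fixed.*

*(b) For almost every $w_0$,*

$$\frac37\Big(\frac{d_r}2+\Lambda(H-r,N)\Big)\le\lambda(H,N;f_0)\le\frac{d_r}2+\Lambda(H-r,N).$$

*(c) For almost every $w_0$ and every $a_*$, the sequence $\lambda_*(k)$, $k\ge0$, is nondecreasing and concave. It is strictly increasing if the span is infinite-dimensional.*

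We first record how to bound $\gamma$ from above.

**Lemma 6.** *Fix vectors $v_1,\dots,v_p$ and numbers $A,\alpha_i\ge0$. Suppose that for all small $\varepsilon$, on a set of $\mu$-measure at least $\varepsilon^A/C$,*

$$\Big\|\varphi(a)-\sum_iy_i(a)v_i\Big\|\le C\varepsilon,\qquad|y_i(a)|\le C\varepsilon^{\alpha_i}.$$

*Then $\gamma(\kappa)\le A+\kappa\sum_i(1-\alpha_i)_+$.*

*Proof.* Put $C_1=C\sqrt{p+1}$ and $T=C_1^2\sum\varepsilon^{2\alpha_i}v_i\otimes v_i$. By Lemma 4(ii), $\varphi$ maps the given set into $E(T,C_1\varepsilon)$, and $D(T,C_1\varepsilon)\le C_2\,\varepsilon^{-\sum(1-\alpha_i)_+}$. Q.E.D.

**Proof of Theorem 1.** *(a)* The left inequality is in Lemma 3. For the right one, require the first $r$ units to produce $f_0$ within $\varepsilon$, and the other units to produce zero within $\varepsilon$. The first requirement holds on a set of volume at least $\varepsilon^{r(d+N)}/C$, because $f_w$ is Lipschitz in $w$.

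Next, apply Lemma 6 to the Taylor expansion of $\varphi$ on a cube of side $\varepsilon^t$. For each $t>0$ it gives $\gamma(\kappa)\le dt+\kappa C_t$, with $C_t$ independent of $\kappa$. Hence $\gamma(\kappa)\to0$ as $\kappa\to0$. Thus $\Lambda/(NH)\to0$, and Main Theorem (b) gives $\lambda(H,N)/\Lambda(H,N)\to1$.

It remains to show that $\Lambda\to\infty$ when the span is infinite-dimensional. For any $p$, the Gram determinant of $\varphi(a_1),\dots,\varphi(a_p)$ is analytic and not identically zero. So its power $-\eta/2$ is integrable on $\Omega^p$ for some $\eta>0$. Lemma 4(i) and Markov's inequality give

$$\mu\{\varphi\in E(T,\varepsilon)\}^p\le C\big(\varepsilon^pD(T,\varepsilon)\big)^\eta.$$

Therefore $\gamma(\eta/p)\ge\eta$. By (4), $2\Lambda(H,N)\ge Np$ for all large $H$.

*(b)* Almost every $w_0$ lies in one of countably many small balls $O$ on which the rank equals $d_r$ and the constant rank theorem applies. Let $P_O$ be the law of $f_w$ for $w$ uniform in $O$. For $w_0\in O$, the ball $B(f_{w_0},\varepsilon)$ has $P_O$-measure comparable to $\varepsilon^{d_r}$. The argument for (a), together with Main Theorem (b), now gives the upper bound.

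Let $P_H$ be the prior law of $f_w$ for $H$ units. If $\|f-f'\|\le\varepsilon$, then $B(f,2\varepsilon)\supset B(f',\varepsilon)$. Fubini's theorem thus gives

$$\int\frac{P_H(B(f,\varepsilon))}{P_O(B(f,2\varepsilon))}\,P_O(df)\le1.$$

Sum this over $\varepsilon=2^{-L}$ with weights $L^{-2}$. For almost every $w_0\in O$ we obtain $V(2^{-L})\le CL^22^{-Ld_r}$, so $\lambda(H,N;f_0)\ge d_r/2$.

By (a) and the Main Theorem, also $\lambda(H,N;f_0)\ge\frac34\Lambda(H-r,N)$. Average these two bounds with weights $3/7$ and $4/7$.

*(c)* Apply Lemma 1, for each $k$, to $K(w,y)=\frac12\|f_w-f_y\|^2$, where $w$ has $r+k$ units and $y$ has $r$ units. For almost every $w_0$, it shows that $\lambda_*(k)$ is unchanged when the true parameter is also treated as an integration variable.

Compute this joint coefficient with the following independent variables:

- $y$ and the first $r$ units of $w$ are uniform on the same small ball about $w_0$;
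- each remaining $a_h$ is uniform on a small ball about $a_*$;
- each coordinate of each remaining $b_h$ has a narrow symmetric triangular density, whose characteristic function is nonnegative.

One choice of radii works for any three consecutive values of $k$. The resulting integrals are the $Y_k$ of Lemma 5, and $Y_k=\varepsilon^{2\lambda_*(k)+o(1)}$. This proves monotonicity and concavity.

If the span is infinite-dimensional, then $\lambda_*(k)\ge\lambda(r+k,N;f_0)\to\infty$. A nondecreasing concave sequence that is unbounded is strictly increasing. Q.E.D.

## 4 Application to analytic activation functions

Let $\sigma\not\equiv0$ be real analytic on $\mathbb R$, and let $q$ have compact support. We consider the units $\sigma(a\cdot x)$ and $\sigma(a\cdot x+c)$. Here $a$ is uniform on $[-R,R]^M$, and the bias $c$ is uniform on a compact interval $J$ of positive length.

Let $p_k=\binom{M+k-1}k$ be the number of monomials of degree $k$ in $M$ variables. Let $\nu_k(c)$ be the order of vanishing of $\sigma^{(k)}$ at $c$.

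**Theorem 2.** *For the unit without bias,*

$$\gamma(\kappa)=\inf_{t\ge0}\Big\{Mt+\kappa\sum_{k:\,\sigma^{(k)}(0)\ne0}p_k(1-kt)_+\Big\}.$$

*For the unit with bias,*

$$\gamma(\kappa)=\inf_{c\in J,\ t,u\ge0}\Big\{Mt+u+\kappa\sum_{k:\,\sigma^{(k)}\not\equiv0}p_k\big(1-kt-\nu_k(c)u\big)_+\Big\}.$$

The lower bound must hold for sets of arbitrary shape, and we obtain it from an entropy inequality. Write $\operatorname{Ent}$ for differential entropy.

**Lemma 7.** *Fix $0<\theta<1$ and $R'>0$. There is $C_\theta\ge\log(2R')$ with the following property. Let $(Y,X_1,\dots,X_p)$ have a bounded density, with all coordinates in $[-R',R']$. Let $P(x;Y)$ be a polynomial in $x$ with bounded measurable coefficients. Suppose that its largest term in lexicographic order, with $x_p$ most significant, is almost surely $A(Y)x^\beta$ for a fixed $\beta$. Then*

$$\mathbb E\log|P(X;Y)|\ge\mathbb E\log|A(Y)|+\frac1\theta\sum_j\beta_j\big(\operatorname{Ent}(X_j\mid Y,X_1,\dots,X_{j-1})-C_\theta\big).$$

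*Proof.* The integral $\int_{-R'}^{R'}|x-z|^{-\theta}dx$ is bounded uniformly in $z\in\mathbb C$. Compare a scalar variable $X$ with the density proportional to $|x-z|^{-\theta}$. Nonnegativity of the Kullback distance gives

$$\operatorname{Ent}(X)\le\theta\,\mathbb E\log|X-z|+C_\theta.\tag{8}$$

Now condition on $Y,X_1,\dots,X_{p-1}$. Factor $P$ as its leading coefficient in $x_p$ times $\beta_p$ factors of the form $x_p-z$, and apply (8) to each factor. Repeat the argument for the leading coefficient, which is a polynomial in $x_1,\dots,x_{p-1}$. Q.E.D.

**Proof of Theorem 2.** We treat the unit with bias. For the other unit, set $c=0$, omit $u$, and use only the degrees with $\sigma^{(k)}(0)\ne0$. Let $\Psi(c,t,u)$ be the expression in braces.

*Upper bound.* Fix $c_0\in J$, $t>0$ and $u\ge0$. The set $|a|\le\varepsilon^t$, $|c-c_0|\le\varepsilon^u$ has measure at least $\varepsilon^{Mt+u}/C$. On this set,

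$$\sigma(a\cdot x+c)=\sum_{|\beta|<1/t}a^\beta\sigma^{(|\beta|)}(c)\frac{x^\beta}{\beta!}+O(\varepsilon),$$

and each coefficient of degree $k$ is $O(\varepsilon^{kt+\nu_k(c_0)u})$. Lemma 6 gives $\gamma(\kappa)\le\Psi(c_0,t,u)$. The case $t=0$ follows from $\Psi(c_0,t,u)\le Mt+\Psi(c_0,0,u)$.

*Lower bound.* Let $\Psi_{k_0}$ be $\Psi$ with the sum restricted to $k\le k_0$. All infima may be taken over the compact set $J\times[0,1]^2$. The functions $\Psi_{k_0}$ are lower semicontinuous and increase to $\Psi$, so $\inf\Psi_{k_0}\to\inf\Psi$. It therefore suffices to prove

$$\gamma(\kappa)\ge\theta\inf\Psi_{k_0}$$

for fixed $k_0$ and $0<\theta<1$. From here on, a degree means some $k\le k_0$ with $\sigma^{(k)}\not\equiv0$.

Cover $J$ by finitely many intervals, each with a point $c_0\in J$ such that, on that interval,

$$|c-c_0|\le1,\qquad|\sigma^{(k)}(c)|\ge|c-c_0|^{\nu_k(c_0)}/C\quad\text{for every degree }k.$$

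Take $T$ and $\varepsilon<1$ such that $U=\{\varphi\in E(T,\varepsilon)\}$ has positive measure. For one of the intervals, the part $U'$ of $U$ lying over it has volume $|U'|\ge\mu(U)/C$.

Let $(c,a)$ be uniform on $U'$, and put

$$S_0=\operatorname{Ent}(c),\qquad S_j=\operatorname{Ent}(a_j\mid c,a_1,\dots,a_{j-1}),$$

where $a_j$ now denotes a coordinate of $a$. These entropies are finite, and $\sum_{j=0}^MS_j=\log|U'|$. With $L=\log(1/\varepsilon)$, define

$$u=-\frac{\mathbb E\log|c-c_0|}L\ge0,\qquad t=\frac1{\theta ML}\sum_{j=1}^M(C_\theta-S_j)\ge0.$$

Applying (8) to $c$, we obtain

$$-\log\mu(U)\ge\theta L(Mt+u)-C.\tag{9}$$

Let $\mathcal K$ be a set of degrees. List the multi-indices whose degree lies in $\mathcal K$ as $\beta_1,\dots,\beta_p$. Take independent copies $(c^{(l)},a^{(l)})$, $l\le p$, of $(c,a)$, and put

$$\Delta=\det\Big((a^{(l)})^{\beta_i}\,\sigma^{(|\beta_i|)}(c^{(l)})\Big)_{i,l}.$$

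We bound $\Delta$ from both sides.

First, $\Delta$ is the derivative $\partial_{x_1}^{\beta_1}\cdots\partial_{x_p}^{\beta_p}$ at zero of $\det\big(\sigma(a^{(l)}\cdot x_i+c^{(l)})\big)_{i,l}$. The squared $L^2(q^{\otimes p})$ norm of this function is $p!$ times the Gram determinant of the $p$ units. Lemmas 2 and 4(i) give

$$|\Delta|\le C\varepsilon^pD(T,\varepsilon).\tag{10}$$

Second, regard $\Delta$ as a polynomial in the coordinates of $a^{(1)},\dots,a^{(p)}$, taken in this order. Different permutations contribute different monomials. Its largest term is therefore

$$\pm\prod_l\sigma^{(|\beta_{\tau(l)}|)}(c^{(l)})\,(a^{(l)})^{\beta_{\tau(l)}}$$

for one fixed permutation $\tau$. By symmetry, the exponents of the $j$-th coordinates add up to $\sum_{k\in\mathcal K}kp_k/M$ for each $j$. By independence, the conditional entropy of $a^{(l)}_j$, given all the biases and all earlier coordinates, is $S_j$. Lemma 7 gives

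$$\mathbb E\log|\Delta|\ge-L\sum_{k\in\mathcal K}p_k\big(kt+\nu_k(c_0)u\big)-C.\tag{11}$$

Choose $\mathcal K$ to be the set of degrees with $kt+\nu_k(c_0)u<1$. Then (10) and (11) yield

$$\log D(T,\varepsilon)\ge L\sum_kp_k\big(1-kt-\nu_k(c_0)u\big)_+-C,$$

where the sum is over all degrees. If $\mathcal K$ is empty, this holds because $D\ge1$.

Only finitely many intervals and sets $\mathcal K$ can occur, so the constants do not depend on $T$. Combining the last inequality with (9) gives

$$-\log Q_\kappa(\varepsilon)\ge\theta L\inf\Psi_{k_0}-C,$$

as required. Q.E.D.

**Corollary.** *Consider the network with biases. Suppose that $\nu_k(c)$ is bounded over $k\ge0$ and $c\in J$. Then, for fixed $M,N$ and every fixed realizable $f_0$,*

$$\lambda(H,N;f_0)\sim\frac{M+1}2\left(\frac{N\,H^M}{(M+1)!}\right)^{1/(M+1)}\qquad(H\to\infty).$$

*The hypothesis holds for the logistic function, tanh, softplus, SiLU, GELU, erf, sin and exp.*

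*Proof.* As $t\to0$ we have $\sum_kp_k(1-kt)_+\sim t^{-M}/(M+1)!$. The minimum over $t$ of $Mt+\kappa t^{-M}/(M+1)!$ is

$$(M+1)\big(\kappa/(M+1)!\big)^{1/(M+1)}.\tag{12}$$

Taking $u=0$ in Theorem 2 shows that $\gamma(\kappa)$ is at most $1+o(1)$ times (12) as $\kappa\to0$. In particular, the minimizing $t$ and $u$ tend to zero.

If $\nu_k\le\bar\nu$, the sum in Theorem 2 is then at least

$$\sum_kp_k(1-\bar\nu u-kt)_+=(1+o(1))\,\frac{t^{-M}}{(M+1)!}.$$

So $\gamma(\kappa)$ is asymptotic to (12). Main Theorem (b) and the inequalities in Theorem 1(a) give the formula.

For the examples, it suffices to show that $\sigma^{(k)}$ has only simple zeros in $J$ for all large $k$. This is clear for sin and exp.

For erf and GELU, the second derivative is a Gaussian times a polynomial whose zeros are all real and simple. Rolle's theorem shows that differentiation preserves this form.

The logistic function, tanh and SiLU are meromorphic, with simple poles at the odd multiples of some $i\rho$, $\rho>0$. Subtracting the two nearest poles and using Cauchy's estimate gives, uniformly for $c\in J$,

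$$\frac{\sigma^{(k)}(c)}{k!}=\operatorname{Re}\frac{A}{(i\rho-c)^{k+1}}+O\big(|2i\rho-c|^{-k}\big),\qquad A\ne0.$$

The argument of $i\rho-c$ stays away from $0$ and $\pi$. Hence two consecutive derivatives cannot both vanish when $k$ is large.

Finally, the derivative of softplus is the logistic function. Q.E.D.

## 5 Discussion and Conclusion

We have reduced the learning coefficient of a three-layer machine at the zero function to a problem about one unit, within the optimal factor $4/3$. Reduced rank regression is extremal in two senses. It attains this factor, and it has the smallest coefficient among all units with $\gamma(1)\ge M$.

The bounds are useful at moderate sizes. Take a GELU network without biases, with $M=2$, $N=1$, $H=100$ and $f_0=0$. Its Taylor degrees are $1,2,4,6,\dots$, and the infimum in Theorem 2 is attained at $t=1/10$. This gives

$$14.6\le\lambda\le15.9,$$

whereas half the number of parameters is $150$. Such intervals provide checks on MCMC estimates of $\lambda$ for nonlinear machines, as (1) does for linear ones.

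The proof of Lemma 5 also explains the symmetry of (1). When $\mathcal H$ has finite dimension, it gives

$$Z_{H,N}(\varepsilon)=\mathbb E\exp\Big(-\frac1{2\varepsilon^2}\sum_{h\le H}\sum_{k\le N}\langle\xi_k,\varphi(a_h)\rangle^2\Big)$$

with independent standard normal $\xi_k$. Hidden units and outputs enter as two families of independent vectors. If $\varphi(a)$ is itself standard normal, the families can be exchanged. For other units the symmetry is generally lost, but concavity in each number remains. In terms of model selection, Theorem 1(c) says that, for almost every true parameter, each further redundant unit adds no more to the local penalty $\lambda\log n$ than the previous one did.

Concavity does not hold for all units and all true functions. Let $N=1$ and $R>1$, and let $e_1,\dots,e_6$ be orthonormal. Let the unit equal

$$e_1,\qquad e_2,\qquad\text{or}\qquad e_1+e_2+\sum_{i\le4}a_ie_{i+2},$$

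each with probability $1/3$, where $a$ is uniform on $[-1,1]^4$. For $f_0=e_1+e_2$, one unit gives $\lambda=5/2$ and two units give $\lambda\le1$. Since three units give $\lambda\ge0$, both monotonicity and concavity fail.

We have not determined the order $m$, nor the exact value of $\lambda$ at finite width. Our results concern the coefficient obtained as $n\to\infty$ for each fixed machine, and they do not describe a limit in which $H$ grows with $n$.
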